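\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathcal R}
\newcommand{\T}{\intercal}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Aff}{\mathrm{Aff}}

\title{\bf Minimax Privacy-Preserving Transfer Learning for Community Detection with Many Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks on a common set of nodes are often released only after each owner has randomized the edges. We study the recovery of the communities of a \emph{target network} with the help of $L$ such \emph{source networks}. Each source has its own privacy level, and its memberships differ from the target's on an arbitrary set of nodes. Guo, He, Chang and Ma bounded the error in this model by a polynomial in the inverse signal strengths and left the optimal clustering rate open. We show that the minimax risk is $\exp\{-(1+o(1))\R\}$ for an explicit exponent $\R$, both for clustering and for eigenspace estimation, and that the threshold for exact recovery is $\R=\log n$. The number of sources may be of order $n$, and every single network may be too weak to cluster. Our estimator, \texttt{SeqTrans}, consults the sources node by node in order of reliability. Without knowing the heterogeneity levels or the connectivity matrices, it attains any fixed fraction of the exponent, up to an additive term $(L+\log\log n)/(ns_0)$, where $s_0$ is the signal strength of the target. We prove that neither $L$ nor $1/s_0$ can be removed from this term.
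\end{abstract}

\section{Introduction}

When the edges of a network are sensitive, its owner can flip each of them at random before release. This protects privacy without a trusted party, but it may leave too little signal to find the communities. Other networks on the same nodes can make up for the loss. They are randomized as well, and their communities agree only in part with those of the target.

Guo, He, Chang and Ma \cite{GHCM} formulated this problem as a heterogeneous multi-layer stochastic block model (SBM). Their method, \texttt{TransNet}, averages the source eigenspaces and regularizes the target eigenspace toward the average. Their main result (Theorems 3 and 4 there) bounds the squared eigenspace error and the misclassification rate by a constant times
\begin{equation}\label{eq:old}
\{\mathcal M+\mathcal T\wedge(\mathcal P\vee\mathcal H)\}^2 .
\end{equation}
Here $\mathcal T$ is the target-only error, and $\mathcal M,\mathcal P,\mathcal H$ are the sampling, privacy and heterogeneity errors of the informative sources. The result needs a signal condition on every network, an upper bound on $L$, and enough informative sources. The authors expect the optimal clustering rate to be exponential and leave it open.

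There are two obstacles to the optimal rate. First, the disagreements are not random, so many sources can be wrong about the same node, and a fixed weighted average then inherits their error. Second, the optimal rate is sensitive to heterogeneity levels that are too small to be estimated by comparing separate clusterings of the networks.

We propose \texttt{SeqTrans}, which has three steps. (i) Weighted initialization gives rough labels. (ii) Sequential transfer adds up, for each node, the log-likelihoods of the networks from the most reliable to the least. It stops when the lead of the best label exceeds $\log(1/h)$, where $h$ is the fraction of nodes on which the next source may be wrong. (iii) Selection uses held-out target edges to choose the order and the thresholds, so that heterogeneity is never estimated.

Our contributions are the following.

$\bullet$ First, we prove an exponential oracle inequality (Theorem \ref{thm:main}). It uses only the assumptions of \cite{GHCM} on connectivity matrices and community sizes. Under the further conditions used there, the estimator runs in polynomial time and the bound is never of larger order than \eqref{eq:old}. The term $\mathcal T^2$ becomes $e^{-c/\mathcal T^2}$, and $(\mathcal M+\mathcal P)^2$ becomes $n^{-c/(\mathcal M+\mathcal P)^2}$ (Corollary \ref{cor}).

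$\bullet$ Second, we show that the exponent is minimax, including its constant, for arbitrary profiles of privacy and heterogeneity levels. We also obtain the exact recovery threshold (Theorem \ref{thm:minimax}).

$\bullet$ Third, we show that not knowing the heterogeneity has a real cost. With many weak sources it raises the risk from $e^{-c\log^2n}$ to $Ln^{-1+o(1)}$, a rate that \texttt{SeqTrans} attains (Theorem \ref{thm:adapt}).

\subsection{Related work}

For one SBM, exponential minimax rates and their attainment by refining rough labels are due to \cite{ZZ,GMZZ}, and exact recovery thresholds to \cite{ABH,AS}. We use the refinement idea, edge splitting and the lower-bound reductions from this literature. Layers with identical memberships are treated in \cite{PC}, and noisy labels as side information in \cite{SN}. For randomized response on networks see \cite{HSN,GLCM,ZXW,CCN}.

Two papers are closest to our exponent. Chen, Liu and Ma \cite{CLM} find sharp rates for symmetric two-block layers whose labels are independent random flips of a common labeling, with one vanishing flip probability that their algorithm uses. Independent errors can be outvoted. Errors in the model of \cite{GHCM} can coincide, which leads to a different exponent and a different rule. Gu, Lyu and Wang \cite{GLW} adapt to the unknown discrepancy of a single source and prove optimality for two-component Gaussian mixtures. Their exponent is the one-source Gaussian limit of ours (Remark \ref{rem:ex}). We know of no earlier sharp rate for several sources with unequal worst-case discrepancies, with or without privacy. Transfer between Gaussian mixtures on different subjects is studied in \cite{CN}.

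That adaptation to several sources can be costly, and that a ranking of the sources helps, is known for classification \cite{HK} and parameter estimation \cite{CM}. Our stopping rule is a sequential probability ratio test \cite{Wald,Arm} with shrinking boundaries, and it is related to Huber's clipped likelihood ratio test \cite{Huber}. The initialization combines the Fantope relaxation \cite{VCLR} with the Grothendieck argument of \cite{GV}. The selection step is a form of edge cross-validation \cite{LLZ}.

\subsection{Organization}

Section \ref{sec:prob} sets up the model and defines the exponent. Sections \ref{sec:init}--\ref{sec:alg} treat the three steps and state the main theorem. Section \ref{sec:opt} gives the optimality results, and Section \ref{sec:con} concludes. All proofs are in the Supplementary Materials.

\section{Problem formulation}\label{sec:prob}

\subsection{Notation}

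For labelings $z,z'\in[K]^n$, let $d(z,z')$ be the Hamming distance. The misclassification rate is $\ell(z,z')=\min_\pi d(\pi\circ z,z')/n$, with $\pi$ ranging over permutations of $[K]$. If $z$ uses all $K$ labels, $U_z$ is the $n\times K$ matrix whose columns are the class indicators scaled to unit length, and $\Pi_z=U_zU_z^\T$. We write $\dist(U,U')=\|UU^\T-U'U'^\T\|_2$. For matrices, $\circ$ is the entrywise product, $\langle\cdot,\cdot\rangle$ the trace inner product, $\|\cdot\|_{\max}$ the largest absolute entry, and $\|X\|_{\infty\to1}=\max_{x,y\in[-1,1]^n}|x^\T Xy|$. By $k$-means we mean any constant-factor approximation. Throughout, $K\ge2$ is fixed and $n\ge3$.

\subsection{Data generating process and debiasing}

\noindent\textbf{Network model.} Network $0$ is the target and networks $1,\dots,L$ are the sources. Network $l$ has a deterministic labeling $z_l\in[K]^n$ with membership matrix $\Theta_l$, and a symmetric connectivity matrix $B_l$. Put $P_l=\Theta_lB_l\Theta_l^\T$. The entries $A_{l,ij}\sim\mathrm{Bernoulli}(P_{l,ij})$ are independent over $l$ and $i<j$. The target eigenspace is spanned by $U_0=U_{z_0}$, and $\Pi_0=\Pi_{z_0}$.

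\medskip\noindent\textbf{Perturbation and debiasing.} Network $l$ has a known privacy budget $\epsilon_l\in(0,\infty]$. Each entry is independently kept with probability $q_l=1/(1+e^{-\epsilon_l})$ and flipped otherwise. The released matrix $\tilde A_l$ is $\epsilon_l$-edge differentially private, and everything below is post-processing. With $\nu_l=2q_l-1$, it is an SBM with connectivity $Q_l(k,k')=1-q_l+\nu_lB_l(k,k')$. The debiased matrix $\hat A_l$ has off-diagonal entries $(\tilde A_{l,ij}-1+q_l)/\nu_l$ and zero diagonal.

\medskip\noindent\textbf{Heterogeneity.} Let $h_0=0$, and let $h_l\in\{0,1/n,\dots,1\}$ be any numbers with
\[
d(z_l,z_0)\le nh_l .
\]
Nothing is assumed about where the disagreements lie. The measure used in \cite{GHCM} is $\mathcal E_{\theta,l}=\|\Theta_l-\Theta_0\|_2/\sqrt n$. Since $2d(z_l,z_0)=\|\Theta_l-\Theta_0\|_F^2$, one can take $h_l\le K\mathcal E_{\theta,l}^2/2$.

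Fix a constant $\beta\in(0,1)$.

\begin{assumption}[Connectivity]\label{a1}
For some $\rho\in(0,1/2]$, every $B_l$ has entries in $[0,\rho]$ and smallest eigenvalue at least $\beta\rho$.
\end{assumption}

\begin{assumption}[Community sizes]\label{a2}
Every target community has at least $\beta n$ nodes.
\end{assumption}

Both are in force throughout. They follow from Assumptions 1, 2 and 4 of \cite{GHCM}, on putting all the weight on one source in their Assumption 2.

\subsection{The transfer exponent}

The signal strength of network $l$ is
\[
s_l=\frac{n\nu_l^2\rho^2}{v_l}\le n\rho,\qquad\text{where}\quad v_l=1-q_l+\nu_l\rho\le\tfrac12 .
\]
For a set $S$ of networks, put $s(S)=\sum_{l\in S}s_l$ and $h(S)=\max_{l\in S}h_l$. For $0<t<1$ let
\begin{gather*}
D_t(p,p')=-\log\{p^{1-t}p'^{\,t}+(1-p)^{1-t}(1-p')^t\},\\
I_S^{kk'}(t)=\sum_{l\in S}\sum_{j=1}^nD_t\big(Q_l(k,z_{0j}),Q_l(k',z_{0j})\big).
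\end{gather*}
This is the Chernoff function for deciding between labels $k$ and $k'$ at one node from the networks in $S$. It depends on $z_0$ only through the community sizes.

\begin{definition}[Transfer exponent]
For $a\ge0$ and $G\subseteq[L]$, let
\[
E_S(a)=\min_{k\ne k'}\sup_{0<t<1}\{ta+I_S^{kk'}(t)\},\qquad S_G(a)=\{l\in G\cup\{0\}:h_l<e^{-a}\}.
\]
The transfer exponent of $G$ is
\begin{equation}\label{eq:R}
\R(G)=\min_{a\ge0}E_{S_G(a)}(a),\qquad\text{and}\qquad\R=\R([L]).
\end{equation}
\end{definition}

The minimum is attained at $0$ or at some $\log(1/h_l)$, because $E_S$ is nondecreasing and $S_G$ is a right-continuous step function. To read \eqref{eq:R}, note that all sources with $h_l\ge e^{-a}$ can be wrong together on a fraction $e^{-a}$ of the nodes. Jointly they are then worth no more than prior log-odds $a$. The other networks contribute their full information. We show after Lemma \ref{lem:bern} that
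\begin{equation}\label{eq:size}
\beta^3s(S)/4\le E_S(a)\le a+4s(S).
\end{equation}

\begin{remark}\label{rem:ex}
Take two equal communities, fixed finite budgets and $\rho\to0$. Let $B_l$ have diagonal entries $p_l$ and off-diagonal entries $p_l'$. Order the sources so that $h_1\le\dots\le h_L$, and put $h_{L+1}=1$ and $\Sigma_j=\frac n2\sum_{l=0}^j(p_l-p_l')^2\sinh^2(\epsilon_l/2)$. A Taylor expansion of $D_t$ gives
\[
\R\sim\min_{0\le j\le L}F\Big(\Sigma_j,\log\frac1{h_{j+1}}\Big),\qquad
F(\Sigma,a)=\begin{cases}\Sigma\{1+a/(4\Sigma)\}^2,&a\le4\Sigma,\\ a,&a>4\Sigma.\end{cases}
\]
For one source as strong as the target, this is the exponent in Theorem 2 of \cite{GLW}.
\end{remark}

\section{Weighted initialization}\label{sec:init}

Fix an accuracy $\eta\in(0,1/4)$ and a tuning constant $\gamma>0$ with
\begin{equation}\label{eq:gamma}
\gamma^\eta\le\eta\beta^3/2400 .
\end{equation}
The proofs use only $67\gamma^\eta\le\eta\beta^3/4$, so they remain valid with $\beta/2$ in place of $\beta$. Positive constants $c,C,\delta$ depend only on $K,\beta,\eta,\gamma$.

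Assign each pair of nodes independently to fold 1, 2 or 3, with probabilities $\gamma$, $1-2\gamma$ and $\gamma$. The same assignment is used for all networks. Let $M_1,M_2,M_3$ be the symmetric indicator matrices of the folds, with zero diagonals.

\begin{definition}[Plan]
A plan consists of a guess $\varrho\in(0,1/2]$ of $\rho$, a step $\Delta>0$, an integer $1\le J\le1/\gamma$, and sets of networks $\{0\}\subseteq S_1\subseteq\dots\subseteq S_J$. Its thresholds are $b_r=(J-r)\Delta$. The plan is \emph{valid} if $\varrho=\rho$ and
\[
h(S_J)\le\delta,\quad s(S_1)\ge1/\delta,\quad|S_J|\le\delta ns(S_1),\quad h(S_{r+1})\le e^{-b_r}\ \ (r<J),
\]
where $\delta$ is the constant of Proposition \ref{prop:init}.
\end{definition}

When a plan is carried out, $\varrho$ replaces $\rho$ in all formulas. Compute
\begin{gather*}
W=\gamma^{-1}M_1\circ\sum_{l\in S_J}\frac{s_l}{s(S_J)}\hat A_l,\\
\hat X\in\arg\max\Big\{\langle W,X\rangle:\ 0\preceq X\preceq I,\ \mathrm{tr}\,X=K,\ \max_iX_{ii}\le\frac1{\gamma n}\Big\}.
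\end{gather*}
Let $\tilde z$ be the $k$-means labeling of the rows of $\hat X$. Let $\hat B_l(k,k')$ be the average of $\gamma^{-1}M_1\circ\hat A_l$ over the block $\{(i,j):\tilde z_i=k,\tilde z_j=k'\}$, projected onto $[\gamma\rho,\rho]$. An empty average is zero. Put $\hat Q_l(k,k')=1-q_l+\nu_l\hat B_l(k,k')$.

\begin{proposition}\label{prop:init}
There is $\delta\in(0,\gamma]$ such that, for every valid plan, the following holds with probability at least $1-Ce^{-n}$. After renaming the labels of $\tilde z$, we have $d(\tilde z,z_0)\le\gamma n$ and
\[
s\big(\{l\in S_r:\|\hat B_l-B_l\|_{\max}>\gamma\rho\}\big)\le\gamma s(S_r)\qquad\text{for all }r\le J.
\]
\end{proposition}

\begin{remark}
Only the pooled strength has to be large. Some $\hat B_l$ may be poor, but those networks carry a small share of the strength.
\end{remark}

\section{Sequential transfer}\label{sec:seq}

The score of label $k$ at node $i$ from the networks in $S$ is
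\[
Y_{S,i}(k)=\sum_{l\in S}\sum_jM_{2,ij}\Big[\tilde A_{l,ij}\log\hat Q_l(k,\tilde z_j)+(1-\tilde A_{l,ij})\log\{1-\hat Q_l(k,\tilde z_j)\}\Big].
\]
For each node, go through $r=1,\dots,J$ and stop at the first $r$ at which some $k$ satisfies
\begin{equation}\label{eq:stop}
Y_{S_r,i}(k)-Y_{S_r,i}(k')\ge b_r\qquad\text{for all }k'\ne k.
\end{equation}
Give the node that label, breaking ties arbitrarily. The rule always stops because $b_J=0$. We call the resulting labeling the \emph{candidate} of the plan.

\begin{proposition}\label{prop:seq}
The candidate $z^*$ of a valid plan satisfies
\[
\E\,\ell(z^*,z_0)\le C\Big\{h(S_1)+\sum_{r=1}^Je^{-(1-2\eta)E_{S_r}(b_r)}+e^{-cn}\Big\}.
\]
\end{proposition}

\begin{remark}
The threshold $b_r$ balances two errors. One is to stop at stage $r$ with a wrong label. The other is to continue at one of the roughly $ne^{-b_r}$ nodes where the next sources mislead. Both have exponent $E_{S_r}(b_r)$. The number of sources does not enter the bound.
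\end{remark}

\section{Algorithm}\label{sec:alg}

The last step chooses among the candidates. An integer $m\in[L]$ limits the number of sources in a plan, and $m=L$ imposes no limit.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1} (\texttt{SeqTrans}). \textbf{Input:} $\{(\tilde A_l,\epsilon_l)\}_{l=0}^L$, $K$, $\gamma$, $m$.

\smallskip
Draw the folds. List all plans with $|S_J|\le m+1$, with $\Delta\in[1,n]$ a power of two, and with $\varrho\in\{2^{-1},2^{-2},\dots,2^{-\lceil2\log_2n\rceil}\}$.

\smallskip
\textbf{Step 1 (Weighted initialization).} For each plan, compute $\tilde z$ and the $\hat Q_l$.

\textbf{Step 2 (Sequential transfer).} For each plan, compute its candidate by \eqref{eq:stop}.

\textbf{Step 3 (Selection).} Among the candidates $z$ whose $K$ classes all have at least $\gamma n$ nodes, let $\hat z$ maximize $\langle M_3\circ\hat A_0,\Pi_z\rangle$. If there are none, take any labeling that uses all labels.

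\smallskip
\textbf{Output:} $\hat z$ and $\hat U=U_{\hat z}$.}}
\end{center}

For given $J$ there are at most $\binom Lm(J+1)^m$ chains of sets. Hence there are at most $e^{C\Lambda}$ plans, where
\[
\Lambda=m\log(eL/m)+\log\log n .
\]

\begin{proposition}\label{prop:sel}
Let $z^*$ be the candidate of any listed plan. For every $x>0$,
\[
\ell(\hat z,z_0)\le C\ell(z^*,z_0)+\frac{C(\Lambda+x)}{ns_0}
\]
holds outside an event of probability $e^{-x}$ and an event of probability $Ce^{-cn}$ that does not depend on $x$.
\end{proposition}

The relevant quantity is $ns_0$. A target far too weak to be clustered can therefore still choose among the candidates. We can now state the main result.

\begin{theorem}[Exponential oracle inequality]\label{thm:main}
Suppose Assumptions \ref{a1} and \ref{a2} hold. For all $n$, $L$, privacy budgets and $m\in[L]$, and for every $G\subseteq[L]$ with $|G|\le m$, put $S=G\cup\{0\}$. Then
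\begin{align}
\E\,\ell(\hat z,z_0)+\E\,\dist^2(\hat U,U_0)&\le C\min\big\{e^{-(1-3\eta)\R(G)},\ h(S)+e^{-cs(S)}\big\}+\frac{C\Lambda}{ns_0},\label{eq:main}\\
\PP\{\ell(\hat z,z_0)>0\}&\le Cne^{-(1-3\eta)\R(G)}+Ce^{C\Lambda-cs_0}.\label{eq:exact}
\end{align}
In particular, for $m=L$ the risk is at most $Ce^{-(1-3\eta)\R}+C(L+\log\log n)/(ns_0)$.
\end{theorem}

To compare with \eqref{eq:old}, let $\mathcal S\ne\emptyset$ be the set of informative sources of \cite{GHCM}. In our notation their error terms satisfy
\[
\mathcal T^2\asymp\frac1{s_0},\qquad(\mathcal M+\mathcal P)^2\asymp\frac{\log n}{|\mathcal S|^2}\sum_{l\in\mathcal S}\frac1{s_l},\qquad\mathcal H=\frac1{|\mathcal S|}\sum_{l\in\mathcal S}\mathcal E_{\theta,l}.
\]
With $s_{\min}=\min_{0\le l\le L}s_l$, their proof draws from their Assumption 3 the conditions
\begin{equation}\label{eq:their}
s_{\min}\gtrsim1,\qquad s([L])\lesssim s_{\min}^2\log n .
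\end{equation}

\begin{corollary}\label{cor}
Suppose also that \eqref{eq:their} holds, and allow constants to depend on those in \eqref{eq:their}. Let $m$ be the largest integer in $[L]$ with $m\log(eL/m)\le C_1\log n$, for a large constant $C_1$. Then Algorithm 1 runs in time polynomial in $n$, and \eqref{eq:main} holds for every $G\subseteq[L]$, with $\Lambda\lesssim\log n$. In particular,
\begin{equation}\label{eq:cmp}
\E\,\ell(\hat z,z_0)+\E\,\dist^2(\hat U,U_0)\lesssim e^{-c/\mathcal T^2}\wedge\big\{\mathcal H^2+n^{-c/(\mathcal M+\mathcal P)^2}\big\}+\frac{\log n}{ns_0}.
\end{equation}
\end{corollary}

\begin{remark}
Under \eqref{eq:their} the risk is never of larger order than \eqref{eq:old}. This is clear for the first term of \eqref{eq:cmp}. Since $(\mathcal M+\mathcal P)^2\gtrsim\log n/s(\mathcal S)\gtrsim s_0^{-2}$, the bound \eqref{eq:old} is at least of order $s_0^{-2}$. That dominates the last term of \eqref{eq:cmp} when $s_0\le n/\log n$. For larger $s_0$, \eqref{eq:exact} with $G=\emptyset$ gives risk $Ce^{-cs_0}$. For example, when $s_0\asymp\log n$, the bound \eqref{eq:old} is at least of order $(\log n)^{-2}$ and ours is $n^{-c}$. Note that \eqref{eq:old} is a high-probability bound and ours is in expectation.
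\end{remark}

\begin{remark}
Algorithm 1 works with the released matrices, whereas \texttt{TransNet} transmits only eigenvectors. The privacy guarantee is the same, but the communication cost is higher.
\end{remark}

\section{Optimality}\label{sec:opt}

Fix the matrices $B_l$, the budgets $\epsilon_l$, the levels $h_l$, and community sizes $n_1,\dots,n_K\ge\beta n$ with sum $n$. All may depend on $n$, and they determine $\R$. Let $\mathcal Y$ be the set of all $(z_0,\dots,z_L)$ such that $d(z_l,z_0)\le nh_l$ for every $l$ and the $k$th class of $z_0$ has size within $n/\R$ of $n_k$ for every $k$. Infima below are over all estimators, possibly randomized, based on $\tilde A_0,\dots,\tilde A_L$. They may use the quantities just fixed.

\begin{theorem}[Minimax rate and exact recovery]\label{thm:minimax}
Suppose $L=O(n)$, $\R\to\infty$ and $\R=o(n)$.
\begin{enumerate}
\item[(a)] Both $\inf_{\hat z}\sup_{\mathcal Y}\E\,\ell(\hat z,z_0)$ and $\inf_{\hat U}\sup_{\mathcal Y}\E\,\dist^2(\hat U,U_0)$ equal $\exp\{-(1+o(1))\R\}$.
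\item[(b)] The quantity $\inf_{\hat z}\sup_{\mathcal Y}\PP\{\ell(\hat z,z_0)>0\}$ tends to $0$ if $\liminf\R/\log n>1$, and to $1$ if $\limsup\R/\log n<1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $m=L$. If $L=n^{o(1)}$ and $s_0\ge n^{-o(1)}$, Algorithm 1 attains the minimax exponent over the whole range $1\ll\R\le\log n$, up to the factor $1-3\eta$. If $s_0\gg L+\log\log n$, it also reaches the exact recovery threshold up to that factor. It uses none of $h_l$, $B_l$ and $\rho$. The polynomial eigenspace lower bound in the supplement of \cite{GHCM} concerns low-rank matrices without block structure, so it does not conflict with (a).
\end{remark}

\begin{remark}
The lower bounds hold for any mechanisms that privatize the entries separately with budgets $\epsilon_l$, by the known dominance of randomized response \cite{KOV}. Indeed, let $F_0,F_1$ be the output laws for one entry. Then $F_x^*=\{q_lF_x-(1-q_l)F_{1-x}\}/\nu_l$ is a probability law, and $F_x=q_lF_x^*+(1-q_l)F^*_{1-x}$. So the output can be simulated from $\tilde A_l$.
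\end{remark}

Next we show that both factors in the remainder of Theorem \ref{thm:main} are needed. Let $K=2$, and let every $B_l$ have diagonal entries $\rho$ and off-diagonal entries $\rho/2$. Let $\mathcal Y'$ be the set of configurations in which both target communities have at least $n/4$ nodes and at least $L/4$ sources have $z_l=z_0$.

\begin{theorem}[Cost of unknown heterogeneity]\label{thm:adapt}
\leavevmode
\begin{enumerate}
\item[(a)] Let $L=\lceil n^\kappa\rceil$ with $\kappa\in(0,1)$ fixed. Let $s_1=\dots=s_L=(\log n)^2/L$, and $n^{-o(1)}\le s_0=o(\log n)$. Then
\[
\inf_{\hat z}\sup_{\mathcal Y'}\E\,\ell(\hat z,z_0)=Ln^{-1+o(1)},
\]
and Algorithm 1 with $m=L$ attains this rate. An estimator that is told which sources have $z_l=z_0$ can achieve risk $Ce^{-c\log^2n}$.
\item[(b)] For any $L\ge2$, any source budgets, $s_0\le1$ and large $n$,
\[
\inf_{\hat z}\sup_{\mathcal Y'}\E\,\ell(\hat z,z_0)\ge c\min\{1,1/(ns_0)\}.
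\]
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:con}

We have determined the minimax exponent and the exact recovery threshold for transfer learning from heterogeneous, privatized networks. A sequential use of the sources attains them, and held-out target edges supply the tuning at a cost that cannot be avoided in general.

Some questions remain. We have not shown that the product $L/(ns_0)$ is sharp when $L$ and $1/s_0$ are both powers of $n$. The search over plans is polynomial under \eqref{eq:their} or for $L=O(\log n)$, but is exponential in $m$ in general. The constant in \eqref{eq:gamma} is chosen for the proofs, and we have not studied practical tuning. Interactive privacy mechanisms are not covered.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}
\appendix

Section \ref{app:a} contains two technical lemmas and the proofs of the propositions. Section \ref{app:b} proves the theorems and the corollary. Section \ref{app:c} lists the standard facts that we use. In the upper bounds we may assume that $n$ exceeds a constant, by enlarging $C$.

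\section{Technical lemmas and proofs of propositions}\label{app:a}

\begin{lemma}\label{lem:bern}
Fix $l$ and write $u=1-q_l$, $w=\nu_l\rho$, $v=u+w$ and $\sigma=w^2/v=s_l/n$. Let $p,p'\in[u,v]$.
\begin{enumerate}
\item[(a)] The function $t\mapsto D_t(p,p')$ is nonnegative and concave on $(0,1)$. Moreover $(p-p')^2/(8v)\le D_{1/2}(p,p')\le2\sigma$ and $D_t(p,p')\le4\sigma$.
\item[(b)] Let $t\in[\eta,1-\eta]$ and $x,x'\in[u+\gamma w,v]$, and put
\[
\phi=p\Big(\frac{x'}x\Big)^t+(1-p)\Big(\frac{1-x'}{1-x}\Big)^t .
\]
Then $\log\phi\le3\sigma\gamma^{\eta-1}$. If also $|x-p|\vee|x'-p'|\le\gamma w$, then $\log\phi\le-D_t(p,p')+18\sigma\gamma^\eta$.
\item[(c)] Let $t\in[\eta,1-\eta]$, and let $f,f'$ be the Bernoulli mass functions with means $p,p'$. Under the law proportional to $f^{1-t}f'^{\,t}$, the variance of $\log(f'/f)$ is at most $C_\eta\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
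Put $H_t=e^{-D_t}$ and $\theta=w/v$. Since $v\le1/2$, we have $H_t\ge1/2$ and $2w\le\theta$. The function $(p-u)^2/p$ increases on $(u,v]$, so
\begin{equation}\label{eq:chi}
(p-p')^2\le\sigma\,(p\vee p').
\end{equation}

(a) Nonnegativity and concavity follow from H\"older's inequality. We have
\[
1-H_{1/2}=\tfrac12(\sqrt p-\sqrt{p'})^2+\tfrac12(\sqrt{1-p}-\sqrt{1-p'})^2 .
\]
This is at least $(p-p')^2/(8v)$, and by \eqref{eq:chi} it is at most $\sigma/2+w^2/4\le\sigma$. Now use $1-H\le-\log H\le2(1-H)$ on $[1/2,1]$. Finally $D_t\le2D_{1/2}$ by (F1).

(b) For $x=u+wy$ with $0<y\le1$, and any $x'\in[u,v]$, we claim that
\begin{equation}\label{eq:Gam}
\Gamma:=\Big(\frac{x'}x\Big)^t-\Big(\frac{1-x'}{1-x}\Big)^t\quad\text{satisfies}\quad|\Gamma|\le3\theta y^{-t}.
\end{equation}
The second power is within $2w\le\theta$ of $1$. If $\theta\le1/2$, then $x\ge v/2$, so the first power is within $2\theta$ of $1$. If $\theta>1/2$, we use $x\ge yv$ to see that it is within $y^{-t}\le2\theta y^{-t}$ of $1$. This proves \eqref{eq:Gam}.

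We have $\partial_xH_t(x,x')=(1-t)\Gamma$. Integrating \eqref{eq:Gam} shows that moving the first argument by at most $\gamma w$ inside $[u,v]$ changes $H_t$ by at most $3\sigma\gamma^{1-t}$. By symmetry, the bound for the second argument is $3\sigma\gamma^t$.

Next, $\phi=H_t(x,x')+(p-x)\Gamma$, and $|\Gamma|\le3\theta\gamma^{\eta-1}$ for $y\ge\gamma$. Thus $\phi\le1+3\sigma\gamma^{\eta-1}$. Under the additional condition, $\phi\le H_t(p,p')+9\sigma\gamma^\eta$. Take logarithms and use $H_t\ge1/2$.

(c) If $pp'=0$, the tilted law is a point mass. Otherwise assume by symmetry that $p'\le p$, and put $y=\log(p/p')$. The tilted success probability is at most $2pe^{-\eta y}$. The two values of $\log(f'/f)$ differ by at most $y+2w$. Since $y^2e^{-\eta y}\le C_\eta(1-e^{-y})^2$, the variance is at most $C_\eta\{(p-p')^2/p+w^2\}$. Apply \eqref{eq:chi}.
\end{proof}

By Assumption \ref{a1}, two rows of $B_l$ have squared distance at least $2\beta^2\rho^2$. Part (a) and Assumption \ref{a2} give $I_S^{kk'}(1/2)\ge\beta^3s(S)/4$ and $I_S^{kk'}(t)\le4s(S)$. This proves \eqref{eq:size}.

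The next lemma collects standard arguments; compare \cite{LR} for (a) and \cite{VCLR} for (c).

\begin{lemma}\label{lem:geo}
\leavevmode
\begin{enumerate}
\item[(a)] If $z$ is the $k$-means labeling of the rows of a matrix $X$, then $\ell(z,z_0)\le C\|X-\Pi_0\|_F^2$.
\item[(b)] If $z$ uses all labels, then $\beta\ell(z,z_0)\le\|\Pi_z-\Pi_0\|_F^2\le4\ell(z,z_0)/\beta$.
\item[(c)] Let $P=\Theta_0B\Theta_0^\T$ with $B$ as in Assumption \ref{a1}. If $0\preceq X\preceq I$ and $\mathrm{tr}\,X=K$, then $\langle P,\Pi_0-X\rangle\ge\frac12\beta^2n\rho\|\Pi_0-X\|_F^2$. If $X$ is also a projection, then $\langle P,\Pi_0-X\rangle\le\frac12n\rho\|\Pi_0-X\|_F^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that if the rows of $Y$ are constant on the classes of $z$, then
\begin{equation}\label{eq:round}
\beta\ell(z,z_0)\le\|Y-\Pi_0\|_F^2 .
\end{equation}
Distinct rows of $\Pi_0$ have squared distance between $4/n$ and $2/(\beta n)$. Let $T$ be the set of nodes whose rows in $Y$ and $\Pi_0$ are at least $n^{-1/2}$ apart, so $|T|\le n\|Y-\Pi_0\|_F^2$. If $|T|\ge\beta n$, then \eqref{eq:round} is trivial. Otherwise every community has a node outside $T$, and nodes outside $T$ from different communities have different labels under $z$. There are only $K$ labels, so $z$ is a renaming of $z_0$ outside $T$. This gives \eqref{eq:round}.

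For (a), take $Y$ to be the matrix of fitted centers, which satisfies $\|Y-X\|_F\le C\|\Pi_0-X\|_F$.

For the lower bound in (b), take $Y=\Pi_z$. For the upper bound, note that $\|\Pi_z-\Pi_0\|_F^2=2\|\Pi_0-\Pi_z\Pi_0\|_F^2$. Among matrices whose rows are constant on the classes of $z$, the closest to $\Pi_0$ is $\Pi_z\Pi_0$. Giving each class the row of $\Pi_0$ of its matched community costs at most $n\ell(z,z_0)\cdot2/(\beta n)$.

For (c), we have $\beta^2n\rho\,\Pi_0\preceq P\preceq n\rho\,\Pi_0$ and $\langle P,\Pi_0-X\rangle=\langle P,I-X\rangle$, where $I-X\succeq0$. Also $\|\Pi_0-X\|_F^2\le2\langle\Pi_0,I-X\rangle$, with equality for projections.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:init}}

Put $P_l^0=\Theta_0B_l\Theta_0^\T$ and $N_l=\gamma^{-1}M_1\circ\hat A_l-P_l^0$. Let $\xi\in(0,1)$ be a constant chosen below, and take $\delta=\xi^2\gamma^2/24$. We claim that with probability at least $1-Ce^{-n}$, every $S\in\{S_1,\dots,S_J\}$ satisfies
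\begin{equation}\label{eq:cut}
\max_{x,y\in[-1,1]^n}\sum_{l\in S}\frac{s_l}{s(S)}\,\frac{|x^\T N_ly|}{n^2\rho}\le3\xi .
\end{equation}
By convexity it suffices to consider sign vectors. Write
\[
N_l=\gamma^{-1}M_1\circ(\hat A_l-P_l)+\gamma^{-1}M_1\circ(P_l-P_l^0)+(\gamma^{-1}M_1-\mathbf1\mathbf1^\T)\circ P_l^0 .
\]

The first part contributes at most $\max Z/(\gamma ns(S))$ to \eqref{eq:cut}, where the maximum is over sign vectors $x,y,(e_l)_{l\in S}$ and
\[
Z=\sum_{l\in S}e_l\frac{\nu_l\rho}{v_l}\sum_{i<j}(x_iy_j+x_jy_i)M_{1,ij}(\tilde A_{l,ij}-\E\tilde A_{l,ij}).
\]
Given the folds, the summands are independent and bounded by $2$, with total variance at most $2ns(S)$. Bernstein's inequality gives
\[
\PP\{Z>\xi\gamma ns(S)\}\le e^{-\xi^2\gamma^2ns(S)/6}=e^{-4\delta ns(S)}.
\]
By validity there are $2^{2n+|S|}\le e^{3\delta ns(S)}$ choices of signs. So this contribution is at most $\xi$, except with probability $e^{-\delta ns(S)}\le e^{-n}$.

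The second part contributes at most $2h(S)/\gamma\le\xi$, since $P_l-P_l^0$ has at most $2h_ln^2$ nonzero entries.

Splitting $P_l^0$ into its blocks shows that the third part contributes at most $K^2n^{-2}\|\gamma^{-1}M_1-\mathbf1\mathbf1^\T\|_{\infty\to1}$. By Hoeffding's inequality and a union bound over $4^n$ pairs of sign vectors, this is at most $Cn^{-1/2}\le\xi$, except with probability $e^{-n}$. This proves \eqref{eq:cut}.

Let $\bar P=\sum_{l\in S_J}s_lP_l^0/s(S_J)$. By \eqref{eq:cut}, $\|W-\bar P\|_{\infty\to1}\le3\xi n^2\rho$. The matrix $\Pi_0$ is feasible, so Lemma \ref{lem:geo}(c) and (F2) give
\[
\tfrac12\beta^2n\rho\|\hat X-\Pi_0\|_F^2\le\langle\bar P,\Pi_0-\hat X\rangle\le\langle W-\bar P,\hat X-\Pi_0\rangle\le12\xi n\rho/\gamma .
\]
By Lemma \ref{lem:geo}(a), $d(\tilde z,z_0)\le C'\xi n$ after renaming. Here and below $C'$ does not depend on $\xi$.

For small $\xi$, every class of $\tilde z$ has at least $\beta n/2$ nodes. The average of $P_l^0$ over a block of $\tilde z$ is then within $C'\xi\rho$ of the corresponding entry of $B_l$. Let $\bar B_l$ be $\hat B_l$ before projection. Applying \eqref{eq:cut} to the $K^2$ pairs of class indicators gives
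\[
\sum_{l\in S}s_l\|\bar B_l-B_l\|_{\max}\le C'\xi\rho\,s(S).
\]
Choose $\xi$ so that $C'\xi\le\gamma^2$. By Markov's inequality, the networks with $\|\bar B_l-B_l\|_{\max}>\gamma\rho$ have total strength at most $\gamma s(S)$. For the others, projection onto $[\gamma\rho,\rho]$ keeps the error at most $\gamma\rho$. \qed

\subsection*{Proof of Proposition \ref{prop:seq}}

Condition on the folds and on all entries in fold 1. Assume that the conclusion of Proposition \ref{prop:init} holds and that every row of $M_2$ has at most $3\gamma n$ zeros. This fails with probability at most $Ce^{-cn}$. The entries in fold 2 remain independent.

Let $S\in\{S_1,\dots,S_J\}$. Call node $i$ \emph{typical for $S$} if
\[
s(\{l\in S:z_{li}\ne z_{0i}\})\le\gamma s(S).
\]
The left side sums over $i$ to at most $nh(S)s(S)$. Hence
\begin{equation}\label{eq:atyp}
\#\{i:\ i\text{ is not typical for }S\}\le nh(S)/\gamma .
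\end{equation}

Fix a typical node $i$ with $z_{0i}=k$, a label $k'\ne k$, and $t\in[\eta,1-\eta]$. Put $Z=Y_{S,i}(k')-Y_{S,i}(k)$. This is a sum of independent terms indexed by $(l,j)\in S\times[n]$. Give the pair $(l,j)$ weight $s_l/n$, and call it regular if
\[
\|\hat B_l-B_l\|_{\max}\le\gamma\rho,\quad z_{li}=k,\quad z_{lj}=z_{0j},\quad\tilde z_j=z_{0j},\quad M_{2,ij}=1 .
\]
Each of the first four conditions fails on weight at most $\gamma s(S)$, and the last on weight at most $3\gamma s(S)$.

Apply the second bound of Lemma \ref{lem:bern}(b) to the regular pairs and the first bound to the others. Each irregular pair also accounts for at most $4s_l/n$ of $I_S^{kk'}(t)$. Therefore
\begin{align*}
\log\E e^{tZ}&\le-I_S^{kk'}(t)+\{18\gamma^\eta+7\gamma(3\gamma^{\eta-1}+4)\}s(S)\\
&\le-I_S^{kk'}(t)+67\gamma^\eta s(S)\ \le\ -I_S^{kk'}(t)+\eta E_S(b)
\end{align*}
for every $b\ge0$, by \eqref{eq:gamma} and \eqref{eq:size}. Markov's inequality and the identity $I_S^{kk'}(t)=I_S^{k'k}(1-t)$ give
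\begin{align*}
\PP(Z\ge b)&\le\exp\{-tb-I_S^{kk'}(t)+\eta E_S(b)\},\\
e^{-b}\,\PP(Z\ge-b)&\le\exp\{-(1-t)b-I_S^{k'k}(1-t)+\eta E_S(b)\}.
\end{align*}
Optimizing each line over $t\in[\eta,1-\eta]$ and using (F1), we obtain
\begin{equation}\label{eq:tails}
\PP(Z\ge b)\ \vee\ e^{-b}\,\PP(Z\ge-b)\le e^{-(1-2\eta)E_S(b)}.
\end{equation}

Now consider a misclassified node and the first stage, if any, for which it is not typical. One of three cases occurs.
\begin{enumerate}
\item[(i)] The node is not typical for $S_1$. By \eqref{eq:atyp} there are at most $nh(S_1)/\gamma$ such nodes.
\item[(ii)] It is typical for some $S_r$ and stops at stage $r$ with a wrong label. Then $Z\ge b_r$ for $S=S_r$ and some $k'$.
\item[(iii)] For some $r<J$, it is typical for $S_r$ but not for $S_{r+1}$, and \eqref{eq:stop} fails at stage $r$ for its true label. Then $Z\ge-b_r$ for $S=S_r$ and some $k'$. By \eqref{eq:atyp} and validity, the node lies in a deterministic set of at most $ne^{-b_r}/\gamma$ nodes.
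\end{enumerate}
By \eqref{eq:tails}, the expected number of nodes in cases (ii) and (iii) at stage $r$ is at most $K(1+1/\gamma)\,n\,e^{-(1-2\eta)E_{S_r}(b_r)}$. Summing over $r$ completes the proof. \qed

\subsection*{Proof of Proposition \ref{prop:sel}}

For $z$ that uses all labels, put $V_z=\Pi_0-\Pi_z$ and $f_z=\|V_z\|_F^2$. Let $c_1=\gamma\beta^2/4$. We first show that with probability at least $1-Ce^{-cn}$, all such $z$ satisfy
\begin{equation}\label{eq:signal}
c_1n\rho f_z\le\langle M_3\circ P_0,V_z\rangle\le n\rho f_z .
\end{equation}
Suppose $n\ell(z,z_0)=j\ge1$, so that $f_z\ge\beta j/n$. The middle term has mean $\gamma\langle P_0,V_z\rangle-\gamma\sum_iP_{0,ii}V_{z,ii}$. Since $V_z$ has rank at most $2K$,
\[
\Big|\sum_iP_{0,ii}V_{z,ii}\Big|\le\rho\sqrt{2Kf_z}\le C\sqrt n\,\rho f_z\le\beta^2n\rho f_z/8 .
\]
By Hoeffding's inequality, the deviation from the mean exceeds $\gamma\beta^2n\rho f_z/8$ with probability at most $2e^{-cn^2f_z}\le2e^{-c\beta nj}$. There are at most $(nK)^j$ partitions with this $j$. A union bound and Lemma \ref{lem:geo}(c) give \eqref{eq:signal}.

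Condition on folds that satisfy \eqref{eq:signal} and on all entries in folds 1 and 2. The candidates are then fixed. For a candidate retained in Step 3, $\|V_z\|_{\max}\le1/(\gamma n)$. Put
\[
\zeta_z=\langle M_3\circ(\hat A_0-P_0),V_z\rangle,\qquad\lambda=\frac{c_1s_0}{4\rho}\le\frac{c_1n\nu_0}4 .
\]
In $\lambda\zeta_z$, each centered Bernoulli variable has a coefficient of absolute value at most $2\lambda|V_{z,ij}|/\nu_0\le1$. By (F3),
\[
\log\E e^{\pm\lambda\zeta_z}\le2\lambda^2v_0f_z/\nu_0^2=\lambda c_1n\rho f_z/2 .
\]
Hence, with probability at least $1-e^{-x}$, all retained candidates satisfy
\[
|\zeta_z|\le c_1n\rho f_z/2+(C\Lambda+x)/\lambda .
\]
If $z^*$ is retained, then $\langle M_3\circ\hat A_0,V_{\hat z}\rangle\le\langle M_3\circ\hat A_0,V_{z^*}\rangle$. With \eqref{eq:signal} this yields
\[
c_1n\rho f_{\hat z}/2\le2n\rho f_{z^*}+2(C\Lambda+x)/\lambda,
\]
and Lemma \ref{lem:geo}(b) gives the claim. If $z^*$ is not retained, then $\ell(z^*,z_0)\ge\beta-\gamma\ge\beta/2$ and the claim is trivial. \qed

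\section{Main proofs}\label{app:b}

\subsection*{Proof of Theorem \ref{thm:main}}

If $\rho<n^{-2}$, then $ns_0<1$ and both bounds are trivial. Otherwise round $\rho$ up to the grid of Algorithm 1. This replaces $\beta$ by $\beta/2$, changes each $s_l$ by a factor of at most $4$, and leaves $\R(G)$ unchanged. We may also assume
\begin{equation}\label{eq:m}
m+1\le\delta ns_0,
\end{equation}
since otherwise $ns_0\le2\Lambda/\delta$ and both bounds are again trivial.

\emph{An oracle plan.} Let $R$ be any number with $0<R\le\R(G)\wedge n$. We construct a plan whose candidate satisfies
\begin{equation}\label{eq:oracle}
\E\,\ell(z^*,z_0)\le Ce^{-(1-3\eta)R}+Ce^{-cn}.
\end{equation}
We may assume that $R$ exceeds a large constant. Take $\varrho=\rho$, let $\Delta$ be the power of two in $(\eta R/2,\eta R]$, and set
\[
J=\lfloor R/\Delta\rfloor-1,\qquad S_r=S_G(b_r+\Delta).
\]
Then $1\le J\le2/\eta\le1/\gamma$ and $R-2\Delta<J\Delta\le R-\Delta$.

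By construction, $h(S_{r+1})\le e^{-b_r}$ and $h(S_J)\le e^{-\Delta}\le\delta$. By \eqref{eq:R} and \eqref{eq:size},
\[
R\le E_{S_1}(J\Delta)\le R-\Delta+4s(S_1),
\]
so $s(S_1)\ge\Delta/4\ge1/\delta$. Finally, $|S_J|\le\delta ns(S_1)$ by \eqref{eq:m}. Thus the plan is valid, and it is listed in Algorithm 1. Moreover,
\[
h(S_1)\le e^{-J\Delta}\le e^{-(1-2\eta)R},\qquad E_{S_r}(b_r)\ge E_{S_r}(b_r+\Delta)-\Delta\ge(1-\eta)R .
\]
Proposition \ref{prop:seq} now gives \eqref{eq:oracle}. In the rest of this proof we take $R=\R(G)\wedge n$.

\emph{A one-stage plan.} Take $\varrho=\rho$, $J=1$ and $S_1=S=G\cup\{0\}$. If $h(S)\le\delta$ and $s(S)\ge1/\delta$, the plan is valid. By Proposition \ref{prop:seq} and \eqref{eq:size}, its candidate has risk at most $C\{h(S)+e^{-cs(S)}+e^{-cn}\}$. In the remaining cases this bound is trivial.

\emph{Selection.} Integrating Proposition \ref{prop:sel} over $x$ gives, for either plan,
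\[
\E\,\ell(\hat z,z_0)\le C\,\E\,\ell(z^*,z_0)+C\Lambda/(ns_0)+Ce^{-cn}.
\]
Since $s_0\le n$, the terms $e^{-cn}$ are absorbed in $\Lambda/(ns_0)$. Lemma \ref{lem:geo}(b) bounds $\dist^2(\hat U,U_0)$ by $C\ell(\hat z,z_0)$, and \eqref{eq:main} follows.

For \eqref{eq:exact}, note that $\PP\{\ell(z^*,z_0)>0\}\le n\,\E\,\ell(z^*,z_0)$. Apply Proposition \ref{prop:sel} with $x=cs_0-\Lambda$, where $c$ is so small that $C(\Lambda+x)/(ns_0)<1/n$. If $x\le0$, the claim is trivial. Otherwise, outside the exceptional events, $\ell(z^*,z_0)=0$ forces $\ell(\hat z,z_0)=0$. The terms $ne^{-cn}$ are absorbed in the last term of \eqref{eq:exact}, again because $s_0\le n$. \qed

\subsection*{Proof of Corollary \ref{cor}}

By \eqref{eq:their}, $L\lesssim s_{\min}\log n$. Put $m_0=L\wedge\lceil C_0\log n/s_{\min}\rceil$ for a large constant $C_0$. If $m_0=L$, then $m_0\log(eL/m_0)=m_0\lesssim\log n$. Otherwise $L/m_0\lesssim s_{\min}^2$. Since $1\lesssim s_{\min}\le n$, we then have
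\[
m_0\log(eL/m_0)\lesssim(1+\log n/s_{\min})\log(2+s_{\min})\lesssim\log n .
\]
So $m\ge m_0$ for large $C_1$. Also $\Lambda\lesssim\log n$, so there are polynomially many plans. Each takes polynomial time, because an additive error $n^{-2}$ in the semidefinite objective does not affect the proof of Proposition \ref{prop:init}.

If $|G|>m$, let $G'$ consist of the $m$ members of $G$ with the smallest $h_l$. Then $s(G')\ge C_0\log n$. For each $a$, the set $S_{G'}(a)$ either equals $S_G(a)$ or contains $G'$. By \eqref{eq:size},
\[
\R(G')\ge\R(G)\wedge(\beta^3C_0\log n/4).
\]
For large $C_0$, the bound \eqref{eq:main} for $G'$ therefore implies the bound for $G$, up to a term $Cn^{-2}\le C\Lambda/(ns_0)$.

For \eqref{eq:cmp}, first take $G=\emptyset$, which gives $e^{-c/\mathcal T^2}$. Then take $G=\{l\in\mathcal S:\mathcal E_{\theta,l}\le2\mathcal H\}$. Here $|G|\ge|\mathcal S|/2$ and $h(G)\le2K\mathcal H^2$. By the Cauchy--Schwarz inequality,
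\[
s(G)\ge|G|^2\Big/\sum_{l\in\mathcal S}s_l^{-1}\gtrsim\frac{\log n}{(\mathcal M+\mathcal P)^2},
\]
which gives the other term in the minimum. \qed

\subsection*{Proof of Theorem \ref{thm:minimax}}

\emph{Upper bounds.} Uniformly over $\mathcal Y$, the community sizes are $(1+o(1))n_k$. So every member has exponent at least a common value $R=(1-o(1))\R$. Use the oracle plan from the proof of Theorem \ref{thm:main} with this $R$ and $G=[L]$. The plan depends only on the quantities that define $\mathcal Y$. Condition \eqref{eq:m} was used there only to ensure $|S_J|\le\delta ns(S_1)$. That now holds because $L=O(n)$ and $s(S_1)\ge\Delta/4\to\infty$. Thus \eqref{eq:oracle} holds.

Since $\R=o(n)$ and $\eta$ is arbitrary, the upper bound for $\ell$ follows. Markov's inequality gives the first half of (b). For the eigenspace, take $U_{z^*}$ and use Lemma \ref{lem:geo}(b). If $z^*$ misses a label, then $\ell(z^*,z_0)\ge\beta/2$ and any $\hat U$ will do.

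Conversely, $k$-means on $\hat U\hat U^\T$ turns any $\hat U$ into a labeling with $\ell\le C\dist^2(\hat U,U_0)$, by Lemma \ref{lem:geo}(a). So it suffices to prove the lower bounds for $\ell$.

\emph{A prior.} Let $(a,k,k')$ attain $\R$, with $a=0$ or $a=\log(1/h_l)$ for some $l$. Then $b=ne^{-a}$ is a positive integer. Put $S=S_{[L]}(a)$. By \eqref{eq:size}, $s(S)\le C\R$.

Fix a labeling $z^\circ$ with class sizes $n_1,\dots,n_K$, and a set $N$ of $\lceil n/\R^2\rceil$ nodes in its class $k$. For $\omega\in\{0,1\}^N$, obtain $z^\omega$ by moving the nodes with $\omega_i=1$ to class $k'$. Set
\[
z_l=z^\omega\quad(l\in S),\qquad z_l=z^\circ\quad(l\notin S).
\]
For large $n$ this configuration lies in $\mathcal Y$ whenever $\sum_i\omega_i\le b$, because $nh_l\ge b$ for $l\notin S$. Let the $\omega_i$ be independent Bernoulli($\pi$) variables with $\pi/(1-\pi)=e^{-a}$. Then $\pi\le1/2$, and Markov's inequality gives
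\begin{equation}\label{eq:prior}
\PP\Big(\sum_i\omega_i\ge b\Big)\le|N|/n\to0 .
\end{equation}

Since $|N|=o(n)$, we have $\ell(z^\omega,z^{\omega'})=d(\omega,\omega')/n$. Given an estimator $\hat z$, let $\hat\omega$ minimize $\ell(\hat z,z^{\hat\omega})$. The triangle inequality yields
\begin{equation}\label{eq:assouad}
\ell(\hat z,z^\omega)\ge d(\hat\omega,\omega)/(2n).
\end{equation}

\emph{One node.} For $i\in N$, let $F_0,F_1$ be the mass functions of the outer edges $(\tilde A_{l,ij})_{l\in S,j\notin N}$ given $\omega_i=0,1$. We claim that
\begin{equation}\label{eq:alpha}
\alpha:=\sum F_0\wedge e^{-a}F_1\ge e^{-(1+o(1))\R}.
\end{equation}
Put $\psi(t)=-\log\sum F_0^{1-t}(e^{-a}F_1)^t$. This function is concave, and $0\le\psi(t)\le ta+I_S^{kk'}(t)\le\R$. Let $t$ maximize $\psi$ on $[\eta,1-\eta]$. Let $\E_t$ denote expectation under the law proportional to $F_0^{1-t}F_1^t$, and put $X=\log(e^{-a}F_1/F_0)$. Then $\E_tX=-\psi'(t)$. By Lemma \ref{lem:bern}(c), the variance of $X$ under this law is at most $C_\eta\R$.

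The function $\varphi(x)=tx_++(1-t)x_-$ is 1-Lipschitz. By Jensen's inequality,
\[
\alpha=e^{-\psi(t)}\,\E_te^{-\varphi(X)}\ge\exp\big\{-\R-\varphi(-\psi'(t))-\sqrt{C_\eta\R}\big\}.
\]
If $\psi'(t)>0$ then $t=1-\eta$, and if $\psi'(t)<0$ then $t=\eta$. In either case (F1) gives $\varphi(-\psi'(t))\le\eta\R/(1-\eta)$. Since $\eta$ is arbitrary, \eqref{eq:alpha} follows.

The only other data that depend on $\omega_i$ are the inner edges $(\tilde A_{l,ij})_{l\in S,j\in N\setminus\{i\}}$. Given the other $\omega_j$, their two laws have affinity at least
\[
\exp\{-2(|N|-1)s(S)/n\}\ge e^{-C/\R}.
\]
By (F4), their total variation distance is at most some $\tau_n\to0$, uniformly in $i$ and $\omega$.

\emph{Lower bound in (a).} Reveal all $\omega_j$ with $j\ne i$. Since $xx'\wedge yy'\ge(x\wedge y)(x'\wedge y')$, the Bayes error for $\omega_i$ is at least $(1-\pi)\alpha(1-\tau_n)$. If $\sum_{j\ne i}\omega_j<b$, both values of $\omega_i$ give members of $\mathcal Y$. By \eqref{eq:prior}--\eqref{eq:alpha},
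\[
\sup_{\mathcal Y}\E\,\ell(\hat z,z_0)\ge\frac1{2n}\sum_{i\in N}\PP\Big(\hat\omega_i\ne\omega_i,\ \sum_{j\ne i}\omega_j<b\Big)\ge\frac{(1-o(1))\alpha}{4\R^2}\ge e^{-(1+o(1))\R}.
\]

\emph{Lower bound in (b).} Write the posterior odds of flipping coordinate $i$ of the true $\omega$ as $V_iW_i$. Here $V_i$ collects the prior and the outer edges, and $W_i$ collects the inner edges.

The $V_i$ are independent and identically distributed, with $\E(1\wedge V_i)=2(1-\pi)\alpha\ge\alpha$. If $\limsup\R/\log n<1$, then $|N|\alpha\to\infty$. By Chebyshev's inequality, $\sum_i(1\wedge V_i)\to\infty$ in probability.

Given $\omega$ and the outer edges, $\PP(W_i<1/2)\le2\tau_n$. By Markov's inequality, with probability at least $1-4\tau_n$ the indices with $W_i\ge1/2$ carry at least half of $\sum_i(1\wedge V_i)$. Thus $\sum_iV_iW_i\to\infty$ in probability.

The posterior mass $p^*$ of the true $\omega$ is at most $1/\sum_iV_iW_i$, so $p^*\to0$ in probability. For every $x>0$, conditioning on the data gives $\PP(\hat\omega=\omega,\ p^*\le x)\le x$. Hence $\PP(\hat\omega=\omega)\to0$, uniformly over estimators. Now \eqref{eq:prior} and \eqref{eq:assouad} complete the proof. \qed

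\subsection*{Proof of Theorem \ref{thm:adapt}}

(a) The sources with $z_l=z_0$ have total strength at least $(\log n)^2/4$. Taking them as $G$ in Theorem \ref{thm:main} gives the upper bound $Ln^{-1+o(1)}$. If they are known, the one-stage plan on them is valid, and Proposition \ref{prop:seq} gives risk $Ce^{-c\log^2n}$.

For the lower bound, use labels $\pm1$. Fix a set $N$ of $\lceil L/\log^4n\rceil$ nodes. Outside $N$, give all networks the same labeling, with class sizes differing by at most one. Draw independent uniform signs $\omega_i$ for $i\in N$ and $\chi_l$ for $l\in[L]$, and set
\[
z_{0i}=\omega_i,\qquad z_{li}=\chi_l\omega_i\qquad(i\in N).
\]
By Hoeffding's inequality, this configuration lies in $\mathcal Y'$ except with probability $e^{-L/8}$. Given $\omega$, with the $\chi_l$ averaged out, the networks are independent. Fix $i\in N$ and all $\omega_j$ with $j\ne i$. We bound the affinity between the laws of the data under $\omega_i=1$ and $\omega_i=-1$.

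By Lemma \ref{lem:bern}(a), the target contributes a factor of at least $e^{-2s_0}$. The laws of the source edges inside $N$ do not depend on the $\chi_l$. Together these edges contribute at least $\exp\{-2|N|(\log n)^2/n\}\to1$.

It remains to treat the edges of source $l$ between $N$ and its complement. Let $F_\pm$ be the law of the edges from one node with label $\pm1$ to the complement of $N$. Put $\bar F=(F_++F_-)/2$ and $g=(F_+-F_-)/(F_++F_-)$. Let $\mu$ be the conditional mean of $\chi_l$ given the edges from $N\setminus\{i\}$ to the complement of $N$. The law of those edges does not depend on $\omega_i$. Given them, the edges from $i$ have law $\bar F\cdot(1+\omega_i\mu g)$. The affinity is therefore
\[
\E\sum\bar F\sqrt{1-\mu^2g^2}\ \ge\ 1-\E\mu^2\sum\bar Fg^2 .
\]
Both $\E\mu^2$ and $\sum\bar Fg^2$ have the form $\frac12\sum(F-F')^2/(F+F')$ for two product laws, on at most $n|N|$ and $n$ edges respectively. By (F4) and Lemma \ref{lem:bern}(a), they are at most $4|N|s_l$ and $4s_l$. So this affinity is at least $1-16|N|s_l^2\ge1-32/L$.

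Multiplying over the networks, the total affinity is at least $ce^{-2s_0}$. By (F4), every estimator of $\omega_i$ errs with probability at least $ce^{-4s_0}$. The reduction \eqref{eq:assouad} applies here too, and gives
\[
\sup_{\mathcal Y'}\E\,\ell(\hat z,z_0)\ge\frac{|N|}{2n}\big(ce^{-4s_0}-e^{-L/8}\big)=Ln^{-1-o(1)}.
\]

(b) This is a two-point argument of the kind used in \cite{CM}. Take labelings $z,z'$ with classes of size at least $n/4$ that differ on $j=\lceil s_0^{-1}\wedge(n/8)\rceil$ nodes. Give $\lfloor L/2\rfloor$ sources the labeling $z$ and the rest $z'$. Both choices $z_0=z$ and $z_0=z'$ lie in $\mathcal Y'$, and the sources have the same law under them. The two target laws have affinity at least $e^{-2js_0}\ge e^{-4}$. Since $\ell(z,z')=j/n$, (F4) shows that the larger of the two risks is at least $cj/n$. \qed

\section{Auxiliary facts}\label{app:c}

Besides the inequalities of Hoeffding and Bernstein, we use the following standard facts.

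\begin{enumerate}
\item[(F1)] If $\psi$ is nonnegative and concave on $(0,1)$, then $\psi(t)/t$ is nonincreasing and $\psi(t)/(1-t)$ is nondecreasing. Hence $\psi\le2\psi(1/2)$ and $\max_{[\eta,1-\eta]}\psi\ge(1-\eta)\sup\psi$. For differentiable $\psi$, we also have $-\psi(t)/(1-t)\le\psi'(t)\le\psi(t)/t$.
\item[(F2)] (Grothendieck's inequality; see \cite{GV}.) If $X\succeq0$ and $\max_iX_{ii}\le1$, then $|\langle N,X\rangle|\le2\|N\|_{\infty\to1}$ for every real matrix $N$.
\item[(F3)] If $A\sim\mathrm{Bernoulli}(p)$ and $|y|\le1$, then $\E e^{y(A-p)}\le e^{py^2}$.
\item[(F4)] The affinity $\Aff(F,F')=\sum\sqrt{FF'}$ of two mass functions is multiplicative over products, and equals $e^{-D_{1/2}(p,p')}$ for Bernoulli laws. The total variation distance is at most $(1-\Aff^2)^{1/2}$. Moreover,
\[
\sum F\wedge F'\ge\tfrac12\Aff^2,\qquad\frac12\sum\frac{(F-F')^2}{F+F'}\le2(1-\Aff)\le-2\log\Aff .
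\]
\end{enumerate}

\end{document}
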